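\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\st}{\le_{\mathrm{st}}}

\begin{document}

\title{A Path Loss Threshold for the Poisson Approximation of Line-of-Sight Coverage in Cox Vehicular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form coverage and Age of Information (AoI) formulas for vehicular networks often replace the interferers on other roads by a planar Poisson process. This is conservative when the desired link has Rayleigh fading. We determine when it remains so for a line-of-sight link, assuming Poisson roads, Poisson traffic, a fixed link distance and path loss $r^{-\alpha}$ with $\alpha>2$. The interference from the other roads is shown to have exactly the law of a planar Poisson interference with random intensity. It is stochastically smaller than its Poisson approximation if and only if $\alpha\ge3$, and the approximation is then conservative for every fading law. For $2<\alpha<3$ and Rician factor $K$, the approximation is conservative at all thresholds if and only if ${}_1F_1(1-3/\alpha;1;K)\ge0$. Otherwise it overstates coverage at all sufficiently small thresholds. Multiplying the Poisson intensity by an explicit factor below $2$ restores the bound for every fading law. These comparisons carry over to the average AoI of a transmission--computation tandem whose transmission rate is set by the mean coverage.
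\end{abstract}

\section{Introduction}

Safety services in vehicular networks (VNETs) need status updates to reach a road side unit (RSU) reliably and on time. A standard spatial model for these services is the Cox process in which roads form a Poisson line process and each road carries a Poisson point process (PPP) of transmitters \cite{CB,CD18}. The Laplace transform of its interference contains a nested integral, so design formulas usually rest on an approximation. When such a formula is used to provision a safety link, the sign of its error matters.

Jiang \emph{et al.} \cite{Jiang} obtained a closed-form coverage probability for a Rician uplink and used it to set the transmission rate in an Age of Information (AoI) analysis. They linearize the contribution of each road other than the receiver's own. This amounts to replacing the nodes on those roads by a planar PPP. In \cite{CD20}, the same replacement was supported by a limit theorem for dense roads and applied with Nakagami fading and shadowing. In \cite{JH19,JH21}, it was developed as the transdimensional Poisson model and found to be accurate under Rayleigh fading. General comparison results \cite{BY,LT} place clustered interference below Poisson interference in the Laplace transform order. By \cite[Thm.~1]{LT}, this orders the coverage probabilities if the desired channel gain has a completely monotone tail.

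That condition holds for Rayleigh fading, but it fails for every Rician factor $K>0$ and every Nakagami parameter $m>1$. The existing comparisons therefore leave out the line-of-sight (LoS) links to which the approximation is applied. In this paper we ask whether the approximation is still conservative for such links. To our knowledge this question has not been considered. The results below assume a fixed link distance and path loss $r^{-\alpha}$, $\alpha>2$.
\begin{itemize}
\item The interference from the other roads has exactly the law of the interference of a planar PPP with a random intensity. The approximation replaces that intensity by its mean.
\item The Laplace transform order improves to the usual stochastic order if and only if $\alpha\ge3$. This threshold does not depend on the densities, the powers or the fading of the interferers.
\item For $2<\alpha<3$, the approximation is conservative at all thresholds exactly up to a critical Rician factor $K^*(\alpha)$, which we identify.
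\item For $2<\alpha<3$, an explicit intensity factor $\chi(\alpha)<2$ gives a stochastic bound on the interference. No constant below $2$ does so for all $\alpha$ and all road densities.
\end{itemize}

\section{SYSTEM MODEL}
\subsection{Vehicular Networks Spatial Model}

The tagged RSU is at the origin, on a road $l_0$. The other roads are generated by a PPP of intensity $\lambda_l>0$ on $\R\times(0,\pi)$. Their signed distances $\rho_j$ from the origin thus form a PPP on $\R$ of intensity $\mu_l=\pi\lambda_l$. Each road carries an independent PPP of active nodes of intensity $\lambda_p>0$.

The nodes have i.i.d.\ marks $G>0$ with $\E[G]<\infty$. A mark is the product of transmission power and fading, so the mixture of vehicles and RSUs with Rayleigh fading in \cite{Jiang} is a special case. A road at distance $\rho$, with nodes at positions $t_k$ along it, contributes
\[
J_\rho=\sum_k G_k(\rho^2+t_k^2)^{-\alpha/2}.
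\]
Let $I_C$ be the total contribution of the roads other than $l_0$. Let $I_P$ be the interference of a planar PPP with the same mean density $\mu_l\lambda_p$ and the same marks. By scaling, $w^{\alpha/2}I_P$ has the law of the interference at intensity $w\mu_l\lambda_p$.

The interference from $l_0$, together with any noise, is denoted by $I_{l_0}$. It may be any finite nonnegative random variable. The desired link has gain $h>0$, and $h$, $I_{l_0}$, $I_C$, $I_P$ are independent. For threshold $T$, link distance $\|X_r\|$ and power $P_v$, put $z=T\|X_r\|^\alpha/P_v$. The true and approximate coverage probabilities are
\begin{equation}\label{eq:cov}
\begin{aligned}
P_C&=\Pr[h\ge z(I_{l_0}+I_C)],\\
P_P(w)&=\Pr[h\ge z(I_{l_0}+w^{\alpha/2}I_P)].
\end{aligned}
\end{equation}
The closed form in \cite{Jiang} is $P_P(1)$, evaluated by fitting a sum of exponentials to the law of $h$. We work with the exact law of $h$. The approximation is called \emph{conservative} if $P_C\ge P_P(1)$. Whenever $z$ varies, the laws of all random variables are held fixed.

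Put $\beta=1/\alpha$ and
\[
g(r)=1-\E[e^{-Gr^{-\alpha}}],\qquad
\psi(v)=\lambda_p\int_\R g\big(\sqrt{v^2+t^2}\big)\,dt .
\]
Since $g(r)\le\min(1,\E[G]r^{-\alpha})$, the function $\psi$ is bounded, continuous and integrable. It is also even, positive and strictly decreasing on $[0,\infty)$. The Laplace functional of a PPP gives
\[
\E[e^{-sJ_\rho}]=\exp\big(-s^\beta\psi(\rho s^{-\beta})\big).
\]
Applying it again to the roads, as in \cite{CB,CD18}, and substituting $\rho=s^\beta v$, we get $\E[e^{-sI_C}]=e^{-\Lambda_C(s)}$ with
\begin{equation}\label{eq:LC}
\Lambda_C(s)=\mu_l s^\beta\int_\R\big(1-e^{-s^\beta\psi(v)}\big)\,dv .
\end{equation}
Linearizing the integrand gives the exponent $\Lambda_P(s)=c_1s^{2\beta}$ of $I_P$. Here and below,
\[
\begin{aligned}
c_1&=\mu_l\int_\R\psi(v)\,dv=\pi\mu_l\lambda_p\Gamma(1-2\beta)\E[G^{2\beta}],\\
c_2&=\frac{\mu_l}{2}\int_\R\psi(v)^2\,dv .
\end{aligned}
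\]

\subsection{Transmission and Computation Temporal Model}

We keep the temporal model of \cite{Jiang}. Poisson updates of rate $\lambda$ pass through two first-come-first-served queues with independent exponential service times. For coverage probability $P$, bandwidth $b$ and packet size $L$, the transmission rate is $\mu_1=b\log_2(1+T)P/L$. The computation rate is $\mu_2>\lambda$. With sampling intervals $Y_n$ and stationary system times $T_n$, the average AoI is \cite{KYG}
\begin{equation}\label{eq:aoi}
\bar\Delta(P)=\lambda\E[Y_nT_n]+1/\lambda .
\end{equation}
We set $\bar\Delta(P)=\infty$ if $\mu_1\le\lambda$. In this model the network enters only through $P$, so correlation of the interference over time is not represented.

\section{PERFORMANCE ANALYSIS}

We first represent $I_C$ exactly, then determine the sign of the approximation error, and finally correct it. We write $X\st Y$ if $\Pr[X>x]\le\Pr[Y>x]$ for all $x$.

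\subsection{Equivalent Planar Network}

\begin{theorem}\label{th:mix}
Let $\alpha>2$. Let $W$, independent of $I_P$, be the sum of the points of a PPP on $(0,\infty)$ whose mean number of points above $x$ is
\begin{equation}\label{eq:NW}
N_W(x)=\frac{\mu_l}{\sqrt{\pi c_1x}}\int_\R\Big(1-e^{-\psi(v)^2/(4c_1x)}\Big)dv .
\end{equation}
Then $\E[W]=1$, and $I_C$ has the same law as $W^{\alpha/2}I_P$. Consequently, for all $h$, $I_{l_0}$ and $z$,
\[
P_C=\E[P_P(W)] .
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Thus any planar Poisson formula for \eqref{eq:cov} becomes exact for the Cox model after averaging over $W$. The equivalence concerns the total interference at one receiver, and the two point processes remain different.

Theorem~\ref{th:mix} suggests applying Jensen's inequality. However, the second derivative in $w$ of $\Pr[w^{\alpha/2}I_P\le x]$ has Laplace transform $c_1^2s^{4\beta-1}e^{-wc_1s^{2\beta}}$ in $x$. For $\alpha<4$ this tends to zero as $s\downarrow0$, so the required convexity fails. The comparison nevertheless extends below $\alpha=4$.

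\subsection{Path Loss Threshold}

For $\sigma>0$, let $I^{(\sigma)}$ be the Cox interference with road density $\mu_l/\sigma$ and node intensity $\sigma\lambda_p$. A larger $\sigma$ puts the same traffic on fewer roads. We have $I^{(1)}=I_C$, and we set $I^{(0)}=I_P$.

\begin{lemma}\label{le:id}
Let $\alpha>2$ and $0\le\sigma_1<\sigma_2$. There is a finite random variable $Z_{\sigma_1,\sigma_2}\ge0$ such that, for all $s>0$,
\begin{multline}\label{eq:id}
\E[e^{-sI^{(\sigma_2)}}]-\E[e^{-sI^{(\sigma_1)}}]\\
=(\sigma_2-\sigma_1)\,c_2\,s^{3/\alpha}\,\E[e^{-sZ_{\sigma_1,\sigma_2}}].
\end{multline}
\end{lemma}

\begin{theorem}\label{th:three}
Let $\alpha>2$. Then $I_C\st I_P$ if and only if $\alpha\ge3$. For $\alpha\ge3$, the interference $I^{(\sigma)}$ is stochastically nonincreasing in $\sigma$, and $P_C\ge P_P(1)$ for all $h$, $I_{l_0}$ and $z$. If $\alpha=3$ and $h$ has a bounded density $f$, then
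\begin{equation}\label{eq:err3}
0\le P_C-P_P(1)\le c_2\,z\sup_x f(x).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B for both statements.
\end{proof}

The number $3$ has a geometric meaning. For small $r$, a road passes within distance $r$ of the receiver with probability of order $r$. It then carries two nodes within that distance with probability of order $r^2$. Such pairs are the first feature that the planar PPP misses, and $r=s^{1/\alpha}$ gives the factor $s^{3/\alpha}$ in \eqref{eq:id}.

\subsection{Critical Rician Factor}

Let $2<\alpha<3$ and $\eta=3/\alpha-1\in(0,1/2)$. The sign of the error now depends on the density $f$ of $h$ through its Marchaud fractional derivative \cite{SKM},
\begin{equation}\label{eq:D}
\D f(x)=\frac{\eta}{\Gamma(1-\eta)}\int_0^\infty\frac{f(x)-f(x+y)}{y^{1+\eta}}\,dy .
\end{equation}
Let $Z=Z_{0,1}$, taken independent of $I_{l_0}$.

\begin{theorem}\label{th:fading}
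Let $2<\alpha<3$. Suppose that $f$ is continuously differentiable on $[0,\infty)$ and that $f'$ decays exponentially. Then
\begin{equation}\label{eq:err}
P_C-P_P(1)=c_2z^{3/\alpha}\,\E\big[\D f\big(z(I_{l_0}+Z)\big)\big].
\end{equation}
If $\D f(0)<0$, then $P_C<P_P(1)$ for all sufficiently small $z>0$. If $\D f(0)\ge0$ and $f$ is positive and log-concave on $(0,\infty)$, then $P_C\ge P_P(1)$ for all $z>0$.
\end{theorem}

\begin{corollary}\label{co:rice}
Let $2<\alpha<3$, and let $h$ be a unit-mean Rician power gain with factor $K\ge0$. The equation
\begin{equation}\label{eq:Kstar}
{}_1F_1(1-3/\alpha;1;K)=0
\end{equation}
has a unique positive root $K^*(\alpha)$. For any $\mu_l$, $\lambda_p$, $G$ and $I_{l_0}$:
\begin{itemize}
\item if $K\le K^*(\alpha)$, then $P_C\ge P_P(1)$ for all $z>0$;
\item if $K>K^*(\alpha)$, then $P_C<P_P(1)$ for all sufficiently small $z>0$.
\end{itemize}
The root increases with $\alpha$ and tends to infinity as $\alpha\uparrow3$. As $\alpha\downarrow2$, it tends to the positive zero of ${}_1F_1(-\frac12;1;\cdot)$, which is about $1.58$.
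\end{corollary}
\begin{proof}
See Appendix C for both statements.
\end{proof}

Small $z$ means coverage close to one, so the failure occurs in the high-reliability regime. Nakagami fading with $m\ge2$ also meets the smoothness assumptions of Theorem~\ref{th:fading}. It has $f(0)=0$ and hence $\D f(0)<0$. For such links the approximation overstates coverage at small $z$ for every $\alpha\in(2,3)$.

\subsection{Corrected Coverage Bound}

\begin{theorem}\label{th:fix}
Let $2<\alpha<3$ and
\begin{equation}\label{eq:chi}
\chi(\alpha)=\frac{\Gamma\big(1-\frac2\alpha\big)\,\Gamma\big(\frac3\alpha-\frac1{\alpha-1}\big)}
{\Gamma\big(\frac1\alpha\big)\,\Gamma\big(1-\frac1{\alpha-1}\big)} .
\end{equation}
Then $I_C\st\chi(\alpha)^{\alpha/2}I_P$, so $P_C\ge P_P(\chi(\alpha))$ for all $h$, $I_{l_0}$ and $z$. Moreover, $\chi(\alpha)\le\alpha/(\alpha-1)<2$, and $\chi(\alpha)\to1$ as $\alpha\uparrow3$.

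Conversely, fix $\lambda_p$, the law of $G$ and $w\in(0,2)$. For each $\alpha$ close enough to $2$, the relation $I_C\st w^{\alpha/2}I_P$ fails for all sufficiently small $\mu_l$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

In the closed form of \cite{Jiang}, the correction multiplies the coefficient $\varepsilon_2$ by $\chi(\alpha)$. The factor is asymptotically sharp at both ends of $(2,3)$. We do not claim that it is the smallest valid factor at a fixed $\alpha$.

\subsection{Average Age of Information}

\begin{corollary}\label{co:aoi}
In the model of Section II-B, $\bar\Delta(P_C)\le\bar\Delta(P_P(1))$ for every fading law if $\alpha\ge3$. For $2<\alpha<3$:
\begin{itemize}
\item $\bar\Delta(P_C)\le\bar\Delta(P_P(\chi(\alpha)))$ for every fading law;
\item $\bar\Delta(P_C)\le\bar\Delta(P_P(1))$ for Rician fading with $K\le K^*(\alpha)$;
\item $\bar\Delta(P_C)>\bar\Delta(P_P(1))$ for Rician fading with $K>K^*(\alpha)$ and sufficiently small $z$, whenever the right side is finite.
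\end{itemize}
\end{corollary}
\begin{proof}
With independent unit exponential variables $E_j$ and $E_j'$,
\[
T_n=\max_{i\le k\le n}\Big(\sum_{j=i}^k\frac{E_j}{\mu_1}+\sum_{j=k}^n\frac{E_j'}{\mu_2}-\sum_{j=i+1}^nY_j\Big).
\]
Under stability the maximum is attained almost surely, and each term is strictly decreasing in $\mu_1$. By \eqref{eq:aoi}, $\bar\Delta$ is strictly decreasing where it is finite. Now apply Theorems~\ref{th:three} and~\ref{th:fix} and Corollary~\ref{co:rice}.
\end{proof}

\section{NUMERICAL RESULTS}

The values in this section are evaluations of the formulas above, and no simulation is used. Table~\ref{tab} lists the root of \eqref{eq:Kstar} and the factor \eqref{eq:chi}. The critical Rician factor diverges slowly: a link with $K=7$~dB is beyond it for every $\alpha\in(2,2.9]$. The correction is modest. At $\alpha=2.75$, raising the Poisson intensity by $12\%$ suffices for every fading law.

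\begin{table}[!htp]
\renewcommand{\arraystretch}{1.3}
\caption{CRITICAL RICIAN FACTOR AND INTENSITY CORRECTION}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\alpha$ & $\downarrow2$ & 2.25 & 2.5 & 2.75 & 2.9 & $\uparrow3$\\
\hline
$K^*$ & 1.58 & 1.99 & 2.56 & 3.51 & 4.72 & $\infty$\\
\hline
$K^*$ (dB) & 2.0 & 3.0 & 4.1 & 5.4 & 6.7 & $\infty$\\
\hline
$\chi$ & 2 & 1.55 & 1.29 & 1.12 & 1.04 & 1\\
\hline
\end{tabular}
\end{table}

The simulations in \cite{Jiang} use $\alpha=3$, the smallest exponent at which the stochastic order holds. Their other parameters are $\mu_l=5\times10^{-3}$/m, $\|X_r\|=20$~m, $10^{-2}$ vehicles/m, and $3\times10^{-3}$ RSUs/m at $33$~dBm. Take $P_v=30$~dBm, $T=-10$~dB and $K=1$. Then $\psi(0)z^{1/3}\approx0.309$, $c_1z^{2/3}\approx0.0483$ and $\sup f=2/e$. Since $c_2\le c_1\psi(0)/2$, inequality \eqref{eq:err3} gives
\[
0\le P_C-P_P(1)<0.006 .
\]

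The exact stochastic order depends on the power law. With a bounded integrable path loss, $I_C$ and $I_P$ have the same finite mean, so they cannot be ordered unless their laws coincide. Suppose, however, that the path loss from the other roads is changed only within distance $r_0$. Then $P_C$ and $P_P(1)$ each change by at most $\pi\mu_l\lambda_pr_0^2$, the mean number of affected nodes. This is about $2\times10^{-4}$ for the parameters above and $r_0=1$~m.

\section{CONCLUSION}

For a fixed link with power-law path loss, the other roads of a Poisson line Cox network interfere like a planar PPP with random intensity. Replacing this intensity by its mean is conservative for every fading law when $\alpha\ge3$. For $2<\alpha<3$, the guarantee survives for Rician links exactly when $K\le K^*(\alpha)$, and the factor $\chi(\alpha)<2$ restores it for all links. The proofs use the scale invariance of infinite straight roads. Whether the same threshold holds for roads of finite length is left open.

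\section*{Appendix}

We use the uniqueness theorem for Laplace transforms of measures and two facts about stable laws \cite[Ch.~XIII]{Feller}. For $0<a<1$, the function $e^{-s^a}$ is the Laplace transform of a positive random variable, and the tail of that variable is asymptotic to $x^{-a}/\Gamma(1-a)$. We write $S$ for this variable when $a=\beta$. Thus $e^{-ys^\beta}$ is the transform of $y^\alpha S$.

We also use the following property of Poisson sums. If a PPP on $(0,\infty)$ has on average $N(x)$ points above $x$, the sum of its points has Laplace exponent
\begin{equation}\label{eq:tail}
s\int_0^\infty e^{-sx}N(x)\,dx .
\end{equation}
The sum can be realized as $\sum_k\inf\{x>0:N(x)\le\xi_k\}$, where $(\xi_k)$ is a unit-rate PPP on $(0,\infty)$. It is therefore stochastically increasing in $N$.

\subsection{Proof of Theorem \ref{th:mix}}

The argument rests on the known fact that $\sqrt y\,(1-e^{-a\sqrt y})$ is a Bernstein function \cite{SSV}. Explicitly, for $a\ge0$,
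\[
\int_0^\infty e^{-yx}\,\frac{1-e^{-a^2/(4x)}}{\sqrt{\pi x}}\,dx=\frac{1-e^{-a\sqrt y}}{\sqrt y}.
\]
The function $N_W$ is finite, continuous and decreasing to zero, so it is the tail of a measure. Take $a=\psi(v)/\sqrt{c_1}$ and integrate over $v$. By \eqref{eq:tail},
\[
-\ln\E[e^{-yW}]=\mu_l\sqrt{\frac y{c_1}}\int_\R\Big(1-e^{-\psi(v)\sqrt{y/c_1}}\Big)dv .
\]
Dividing by $y$ and letting $y\downarrow0$ gives $\E[W]=\mu_l\int\psi/c_1=1$. At $y=c_1s^{2\beta}$ the right side equals \eqref{eq:LC}. Hence
\[
\E[e^{-sW^{\alpha/2}I_P}]=\E[e^{-c_1s^{2\beta}W}]=\E[e^{-sI_C}],
\]
which proves the equality in law. Conditioning on $W$ gives the coverage formula.

\subsection{Proof of Lemma \ref{le:id} and Theorem \ref{th:three}}

Replace $\mu_l$ by $\mu_l/\sigma$ and $\psi$ by $\sigma\psi$ in \eqref{eq:LC}. The Laplace exponent of $I^{(\sigma)}$ is
\[
\Lambda_\sigma(s)=\mu_ls^{2\beta}\int_\R\int_0^1\psi(v)e^{-\sigma t\psi(v)s^\beta}dt\,dv ,
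\]
and this formula also holds at $\sigma=0$. Since $\int\psi^2<\infty$, we may differentiate under the integral:
\[
\partial_\sigma e^{-\Lambda_\sigma(s)}
=s^{3\beta}e^{-\Lambda_\sigma(s)}\int_\R\int_0^1\mu_lt\psi(v)^2e^{-\sigma t\psi(v)s^\beta}dt\,dv .
\]
The function $\mu_lt\psi(v)^2/c_2$ is a probability density on $(0,1)\times\R$. Let $(\tau,V)$ have this density, and take $(\tau,V)$, $S$ and $I^{(\sigma)}$ independent. Then
\[
\partial_\sigma e^{-\Lambda_\sigma(s)}
=c_2s^{3\beta}\,\E\big[e^{-s(I^{(\sigma)}+(\sigma\tau\psi(V))^\alpha S)}\big].
\]
Integrating over $(\sigma_1,\sigma_2)$ gives \eqref{eq:id}, where $Z_{\sigma_1,\sigma_2}$ is $I^{(\sigma)}+(\sigma\tau\psi(V))^\alpha S$ with $\sigma$ drawn uniformly from that interval. This proves the lemma.

Put $H(x)=\Pr[I^{(\sigma_2)}\le x]-\Pr[I^{(\sigma_1)}\le x]$. Dividing \eqref{eq:id} by $s$ gives
\begin{multline}\label{eq:H}
\int_0^\infty e^{-sx}H(x)\,dx\\
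=(\sigma_2-\sigma_1)c_2\,s^{3\beta-1}\E[e^{-sZ_{\sigma_1,\sigma_2}}].
\end{multline}

If $\alpha>3$, then $s^{3\beta-1}$ is the transform of $x^{-3\beta}dx/\Gamma(1-3\beta)$. If $\alpha=3$, it is the transform of the unit mass at zero. In both cases the right side of \eqref{eq:H} is the transform of a convolution of positive measures. By uniqueness, $H\ge0$ almost everywhere, and then everywhere by right continuity. This proves the stochastic monotonicity, and the coverage inequality follows from \eqref{eq:cov}.

Now take $(\sigma_1,\sigma_2)=(0,1)$. If $\alpha<3$, the right side of \eqref{eq:H} is positive and tends to zero as $s\downarrow0$. The transform of a nonnegative function is nonincreasing in $s$, so $H\ge0$ is impossible.

Finally, let $\alpha=3$. Letting $s\downarrow0$ in \eqref{eq:H} gives $\int H=c_2$. We have $P_C-P_P(1)=\E[H(h/z-I_{l_0})]$, and $h/z-I_{l_0}$ has a density bounded by $z\sup f$. This gives \eqref{eq:err3}.

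\subsection{Proof of Theorem \ref{th:fading} and Corollary \ref{co:rice}}

Let $\bar F(x)=\Pr[h\ge x]$, so that $f=-\bar F'$. The left side of \eqref{eq:err} is
\[
\E[\bar F(z(I_{l_0}+I_C))]-\E[\bar F(z(I_{l_0}+I_P))],
\]
so both sides of \eqref{eq:err} are linear in $\bar F$. If $\bar F(x)=e^{-ux}$ with $u>0$, then $\D f(x)=u^{1+\eta}e^{-ux}$. In this case \eqref{eq:err} is \eqref{eq:id} at $s=uz$, multiplied by $\E[e^{-uzI_{l_0}}]$. Thus \eqref{eq:err} holds for finite signed sums of decaying exponentials.

For general $f$, choose $a>0$ with $e^{ax}f'(x)\to0$. The Weierstrass theorem in the variable $e^{-x}\in[0,1]$ gives polynomials $p_n$ with
\[
|\bar F''(x)-e^{-ax}p_n(e^{-x})|\le e^{-ax}/n,\qquad x\ge0 .
\]
Integrating twice from infinity gives sums of decaying exponentials that converge to $\bar F$ uniformly, together with their first two derivatives. The inequality
\[
|f(x)-f(x+y)|\le\min(y\|f'\|_\infty,\,2\|f\|_\infty)
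\]
shows that $\D f$ is continuous and that $\|\D f\|_\infty\le C_\eta(\|f\|_\infty+\|f'\|_\infty)$. Applied to the approximation errors, this bound lets both sides of \eqref{eq:err} pass to the limit.

By bounded convergence,
\[
\lim_{z\downarrow0}z^{-3/\alpha}\big(P_C-P_P(1)\big)=c_2\,\D f(0),
\]
which settles the case $\D f(0)<0$.

Suppose that $\D f(0)\ge0$ and that $f$ is positive and log-concave on $(0,\infty)$. Then $f(0)>0$ by \eqref{eq:D}. For each $y>0$, the ratio $f(x+y)/f(x)$ is nonincreasing in $x$. Hence $\D f(x)/f(x)$ is nondecreasing, and $\D f\ge0$ everywhere. Now \eqref{eq:err} gives $P_C\ge P_P(1)$, and the theorem is proved.

The Rician density is $f(x)=(1+K)f_0((1+K)x)$, where
\[
f_0(x)=e^{-K-x}I_0(2\sqrt{Kx})=e^{-K}\sum_{n\ge0}\frac{K^n}{(n!)^2}\,x^ne^{-x}.
\]
It is smooth and positive, and its derivative decays exponentially. The product formula
\[
I_0(2\sqrt x)=\prod_{k\ge1}\big(1+4x/j_k^2\big),
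\]
where $j_k$ are the positive zeros of the Bessel function of the first kind and order zero, shows that $f$ is log-concave. It is strictly log-concave for $K>0$.

By \eqref{eq:D}, the operator $\D$ applied to $x^ne^{-x}$ has value $1$ at zero if $n=0$. For $n\ge1$ its value at zero is the rising factorial
\[
-\eta\,\Gamma(n-\eta)/\Gamma(1-\eta)=(-\eta)_n<0 .
\]
The terms with $n\ge1$ have one sign, so they may be integrated separately. After rescaling we obtain
\[
\begin{aligned}
\D f(0)&=(1+K)^{1+\eta}e^{-K}\sum_{n\ge0}\frac{(-\eta)_nK^n}{(n!)^2}\\
&=(1+K)^{3/\alpha}e^{-K}\,{}_1F_1(1-3/\alpha;1;K).
\end{aligned}
\]
The series decreases strictly from $1$ to $-\infty$ as $K$ increases from zero. This gives the unique root and, by Theorem~\ref{th:fading}, the two cases.

At $K=K^*(\alpha)$ we have $\int_0^\infty(f(0)-f(y))y^{-1-\eta}dy=0$. By strict log-concavity, the integrand is negative on some interval $(0,y_0)$ and positive on $(y_0,\infty)$. For $\eta<\eta'<1/2$, multiplying it by $(y/y_0)^{\eta-\eta'}$ makes the integral negative. So the root decreases in $\eta$, that is, increases in $\alpha$. The two limits follow from continuity of the series in $\eta\in[0,1/2]$, since the series is identically $1$ at $\eta=0$.

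\subsection{Proof of Theorem \ref{th:fix}}

Put $q=1/(\alpha-1)$. Then $q<2\beta<1$ and $q-\beta=\beta q$. By the marking and mapping theorems, the contributions of the individual roads form a PPP on $(0,\infty)$. So do the powers received from the individual nodes of the planar network. Their mean numbers of points above $x$ are
\[
N_C(x)=\mu_l\int_\R\Pr[J_\rho>x]\,d\rho,\qquad
N_P(x)=\frac{c_1x^{-2\beta}}{\Gamma(1-2\beta)} .
\]
By \eqref{eq:tail}, their Laplace transforms are $\Lambda_C(s)/s$ and $\Lambda_P(s)/s$. For the stochastic bound it suffices to prove $N_C\le\chi(\alpha)N_P$.

\emph{Step 1: $x^qN_C(x)$ is nonincreasing.} The function $r^\alpha g(r)$ is nondecreasing, because $(1-e^{-Gu})/u$ decreases in $u$. Hence
\[
v^{\alpha-1}\psi(v)=\lambda_p\int_\R v^\alpha g\big(v\sqrt{1+t^2}\big)\,dt
\]
is nondecreasing in $v>0$. Let $M(y)$ be $\mu_l$ times the length of $\{v:\psi(v)>y\}$. At $y=\psi(v)$ with $v>0$,
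\[
y^qM(y)=2\mu_l\big(v^{\alpha-1}\psi(v)\big)^q .
\]
Also $M(y)=0$ for $y\ge\psi(0)$. Therefore $y^qM(y)$ is nonincreasing in $y$.

Equation \eqref{eq:LC} can be written as
\[
\Lambda_C(s)/s=\int_0^\infty s^{2\beta-1}e^{-ys^\beta}M(y)\,dy .
\]
By convolution, $s^{2\beta-1}e^{-ys^\beta}$ is the transform of $x^{-2\beta}m(yx^{-\beta})$, where
\[
m(t)=\frac{\E[(1-t^\alpha S)^{-2\beta};\ t^\alpha S<1]}{\Gamma(1-2\beta)}\ge0 .
\]
Invert the transform and substitute $y=tx^\beta$. For almost every $x$,
\[
x^qN_C(x)=\int_0^\infty m(t)\,t^{-q}\big[(tx^\beta)^qM(tx^\beta)\big]dt .
\]
The bracket is nonincreasing in $x$. Since $N_C$ is right continuous, the claim follows.

\emph{Step 2: comparison of fractional integrals.} We compare the tails after fractional integration, in the manner of Fishburn's fractional stochastic dominance \cite{Fishburn}. The identity $y-1+e^{-y}=y^2\int_0^1(1-t)e^{-ty}dt$ gives
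\begin{multline*}
s^{-\eta}\,\frac{\Lambda_P(s)-\Lambda_C(s)}{s}\\
=\mu_l\int_\R\int_0^1(1-t)\psi(v)^2e^{-t\psi(v)s^\beta}dt\,dv .
\end{multline*}
The right side is the transform of a positive measure. Hence, for almost every $x$,
\[
\int_0^x(x-y)^{\eta-1}N_C(y)\,dy\le\int_0^x(x-y)^{\eta-1}N_P(y)\,dy .
\]
The right side equals $x^\eta B(1-2\beta,\eta)N_P(x)$, where $B$ is the beta function. By Step 1, $N_C(y)\ge(x/y)^qN_C(x)$ for $y\le x$. So the left side is at least $x^\eta B(1-q,\eta)N_C(x)$. It follows that
\[
\frac{N_C(x)}{N_P(x)}\le\frac{B(1-2\beta,\eta)}{B(1-q,\eta)}=\chi(\alpha)
\]
for almost every $x$, and for every $x$ by right continuity.

\emph{Step 3: size of the factor.} Since $\eta<1$, the quantity
\[
aB(a,\eta)=\int_0^1(1-u^{1/a})^{\eta-1}du
\]
increases in $a>0$. As $1-2\beta<1-q$, we get
\[
\chi(\alpha)\le\frac{1-q}{1-2\beta}=\frac{\alpha}{\alpha-1}.
\]
The limit at $\alpha=3$ follows from \eqref{eq:chi}.

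\emph{Step 4: the constant $2$.} Put $a=\pi\lambda_p\E[G]$. The contribution of a single road at distance $\rho\ne0$ is finite even for $\alpha=2$. Denote it by $J^\circ_\rho$. As $\rho\to\infty$, dominated convergence gives
\[
-\ln\E[e^{-s\rho J^\circ_\rho}]
=\lambda_p\int_\R\rho\,\E\Big[1-e^{-\frac{sG}{\rho(1+t^2)}}\Big]dt\to sa .
\]
Thus $\rho J^\circ_\rho\to a$ in probability. Substituting $\rho=r/x$ and applying Fatou's lemma on $0<r<a$, we obtain
\[
\liminf_{x\downarrow0}\ x\int_{|\rho|\ge1}\Pr[J^\circ_\rho>x]\,d\rho\ge2a .
\]
Given $w<2$, fix $x>0$ for which the expression under the $\liminf$ exceeds $wa$.

As $\alpha\downarrow2$, we have $J_\rho\uparrow J^\circ_\rho$ for $|\rho|\ge1$, while $xN_P(x)/\mu_l\to a$. By monotone convergence, $N_C(x)>wN_P(x)$ for all $\alpha$ close enough to $2$. The ratio of the two sides does not depend on $\mu_l$.

Fix such an $\alpha$ and let $\mu_l\downarrow0$. One road contributing more than $x$ forces $I_C>x$, so
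\[
\Pr[I_C>x]\ge1-e^{-N_C(x)}\sim N_C(x).
\]
The stable tail asymptotics give $\Pr[w^{\alpha/2}I_P>x]\sim wN_P(x)$. Hence $I_C\st w^{\alpha/2}I_P$ fails for all sufficiently small $\mu_l$.

\end{document}
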